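\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Topological Inference with Stop-and-Go Agents: $2k+3$ Is the Sharp Swarm Size for the $k$-th Real Betti Number of Regular Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many mobile agents are needed to infer the homology of an unknown environment from encounters alone. The agents can be started and stopped but not steered, and they report only which of them are in contact. Their motion is unknown and is assumed only to mix towards a common distribution. The contact relation is also unknown and is assumed to satisfy a local regularity condition. We prove that $2k+3$ agents learn the $k$-th real Betti number of the contact complex, whatever the size and dimension of the environment, and that $2k+2$ agents cannot do so for all regular environments. In a smooth domain that the agents explore fully, with small and roughly round sensing footprints, this is the Betti number of the domain. Five agents therefore count the obstacles of such a planar region. The lower bound is a worst-case statement, and we do not claim that five is optimal in the plane. We also show that $2k+5$ agents determine the persistent Betti numbers of a compact geodesic space up to the sensing resolution, and that seven agents count planar obstacles in polynomial time when density and mixing bounds are known. In contrast, no fixed number of agents determines mod $p$ homology in all regular environments.
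\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{nsect} biobots can enter spaces where cameras, odometry and satellite positioning fail. What they can report reliably is that two of them have met. Dirafzoon, Bozkurt and Lobaton \cite{DBL}, building on \cite{DL,Walker}, turn such reports into a map. Some agents are stopped and serve as landmarks, travel times between encounters are used as distances, and persistent homology is applied to the resulting point cloud. Their guarantee requires a known speed, nearly straight motion between nearby encounters, and landmarks that become dense. The swarm thus has to grow with the region. They suggest that longer exploration could compensate for having fewer agents. This paper asks how far that exchange can go. Is there a number of agents that suffices for every environment, and if so, what is it?

Other topological methods also rely on a resource that grows with the region, or on additional information. Coverage criteria use a sensor network that spans the whole domain \cite{dSG}. Landmark complexes use identifiable features throughout it \cite{TB}. Sharp observation times for recovering homology from one reflected Brownian path are obtained in \cite{Guillaume}, but there the positions are observed. Benjamini and Lov\'asz \cite{BL} find the genus of a surface by local observation of a process that keeps a state on every edge of a map. Encounter rates are used to estimate population density in \cite{MSL}, and environments that a weak sensor cannot tell apart are studied in \cite{KWL}. We know of no earlier bound on the swarm size needed for homology that is independent of the environment.

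We keep the start and stop commands and the proximity reports of \cite{DBL}, and we drop all knowledge of the dynamics beyond a mixing condition. The results are as follows.

\begin{itemize}
\item In every \emph{regular} environment (Assumption~\ref{as:hub}), $2k+3$ agents learn the $k$-th real Betti number of the contact complex (Theorem~\ref{th:main}). For smooth domains with small, roughly round sensing footprints, this is the Betti number of the domain (Lemma~\ref{le:geo}).
\item The number $2k+3$ is sharp over regular environments. For $k\ge1$ it is already sharp for connected polyhedra and continuous motion (Theorem~\ref{th:lower}).
\item In a compact geodesic space, with sensing between two radii and without regularity, $2k+5$ agents determine persistent Betti numbers up to the sensing resolution (Theorem~\ref{th:pers}).
\item In the plane, under known density and mixing bounds, seven agents count the obstacles in time polynomial in the area (Theorem~\ref{th:poly}).
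\item No fixed number of agents determines mod $p$ Betti numbers, and hence the homotopy type, of all regular environments (Theorem~\ref{th:modp}).
\end{itemize}

The last result shows that a bounded swarm cannot in general build a faithful map first and read off the topology afterwards. Our estimator builds no map.

Several ingredients are borrowed. The $L^2$ Hodge theory of a metric measure space at a fixed scale is due to Bartholdi, Schick, Smale and Smale \cite{BSSS}; see \cite{LM} for sampled complexes. Traces of combinatorial Laplacians are used to estimate normalized Betti numbers in \cite{Elek,AGSS}, where simplices can be named and listed. Our agents can do neither, and the relevant traces are in general infinite. The link between pebbles and homomorphism counts of bounded width goes back to \cite{Dvorak}. Our lower bounds use the construction of Cai, F\"urer and Immerman \cite{CFI}, in the forms given in \cite{Roberson,ABD}, and a probabilistic version of the bijective game of \cite{Hella}. The main new steps are a finite trace that a bounded swarm can measure, the proof that it converges to the Betti number, and the homology computation that makes the count sharp.

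Section~\ref{s:back} collects the background and Section~\ref{s:prob} states the model. Section~\ref{s:meth} outlines the method, which is analyzed in Section~\ref{s:est}. Section~\ref{s:inf} treats persistence and running time. Section~\ref{s:low} proves the lower bounds, and Section~\ref{s:conc} concludes.

\section{Mathematical Background}\label{s:back}

\subsection{Contact Complexes}
An \emph{environment} consists of a compact metric space $(M,d)$, a Borel probability measure $\mu$, and a symmetric Borel function $W:M^2\to\{0,1\}$ with $W(x,x)=1$. Two points are \emph{in contact} if $W(x,y)=1$, and $N(x)$ is the set of points in contact with $x$. A \emph{clique} is a nonempty finite set of points that are pairwise in contact. The cliques are the simplices of the \emph{contact complex} $K$, whose vertex set is $M$.

We write $\VR(X,s)$ for the Vietoris--Rips complex of finite subsets of $X$ with diameter at most $s$. The persistent Betti number $\beta_k^{s,t}(M)$ is the rank of $H_k(\VR(M,s))\to H_k(\VR(M,t))$. Coefficients are real unless stated otherwise. The Betti numbers $\beta_k(M)$ refer to \v{C}ech cohomology, which for compact $M$ is the direct limit of $H^k(\VR(M,s))$ as $s\to0$ \cite{Hausmann}. For connected $M\subset\R^2$, $\beta_1(M)$ is the number of bounded components of the complement, that is, the number of obstacles.

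\subsection{Subdivision}
Let $K\subset K^+$ be simplicial complexes. Suppose that each simplex $\sigma$ of $K$, up to some dimension, is assigned a vertex $c(\sigma)$ of $K^+$. Suppose also that $\sigma_0\cup\{c(\sigma_0),\dots,c(\sigma_l)\}$ is a simplex of $K^+$ whenever $\sigma_0\subset\dots\subset\sigma_l$. Write $c*y$ for the cone over an oriented chain $y$. Put $\rho x=c(x)$ and $\Theta x=[c(x),x]$ on vertices, and recursively
\[
\rho\sigma=c(\sigma)*\rho\partial\sigma,\qquad
\Theta\sigma=c(\sigma)*(\sigma-\Theta\partial\sigma).
\]
Induction with $\partial(c*y)=y-c*\partial y$ gives
\begin{equation}\label{eq:sub}
\partial\rho=\rho\partial,\qquad \mathrm{id}-\rho=\partial\Theta+\Theta\partial .
\end{equation}
The chain $\rho\sigma$ uses only vertices of the form $c(\cdot)$. If $\dim\sigma=j$, then $\Theta\sigma$ is a signed sum of at most $(j+2)!$ simplices, each of the form $\sigma_0\cup\{c(\sigma_0),\dots,c(\sigma_l)\}$ with $\sigma_l=\sigma$.

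\subsection{The Hodge Laplacian}
For a tuple $x$, let $w(x)=\prod_{i<l}W(x_i,x_l)$. Let $\C^j$ be the space of alternating functions in $L^2(M^{j+1})$ that vanish where $w=0$, with inner product $\frac1{(j+1)!}\int fg$. The coboundary and its adjoint are
\begin{align*}
\delta f(x)&=w(x)\textstyle\sum_i(-1)^if(x_0,\dots,\widehat{x_i},\dots,x_{j+1}),\\
\delta^*g(x)&=\textstyle\int g(y,x)\,d\mu(y).
\end{align*}
Fix $k$, and let $x^{i\to y}$ denote $x\in M^{k+1}$ with its $i$-th entry replaced by $y$. Substituting these formulas shows that the Laplacian $L=\delta^*\delta+\delta\delta^*$ on $\C^k$ is
\begin{equation}\label{eq:L}
L=D+A_0+\dots+A_k .
\end{equation}
Here $D$ is multiplication by $D(x)=\int w(y,x)\,d\mu(y)$, and
\begin{align*}
A_if(x)&=\textstyle\int a_i(x,y)f(x^{i\to y})\,d\mu(y),\\
a_i(x,y)&=w(x)\,w(x^{i\to y})\,\big(1-W(x_i,y)\big).
\end{align*}
For $k=0$ the kernel is instead $a_0(x,y)=-W(x,y)$.

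The operators $D$ and $A_i$ are self-adjoint on all of $L^2(M^{k+1})$. Let $\Delta\le1$ be any upper bound for $\sup_x\mu(N(x))$. Since $\int|a_i(x,y)|\,d\mu(y)\le\Delta$, each of these operators has norm at most $\Delta$.

\section{Problem Formulation}\label{s:prob}

\subsection{Motion Model}
There are $n$ agents with distinct IDs. A controller may start or stop any of them at any time, and a stopped agent stays where it is. A \emph{move} of duration $t$ lets one agent run for time $t$ while the others are stopped.

\begin{assumption}[Mixing]\label{as:mix}
There is a constant $C_0$ such that, conditionally on the entire past, the position of an agent after a move of duration $t$ has a law within $C_0/t$ of $\mu$ in total variation.
\end{assumption}

The controller knows neither $\mu$ nor $C_0$. Independent copies of any Markov model with Doeblin's condition qualify. Such a model may have hidden variables, such as a heading or a wall-following mode, and its speed may depend on the terrain. The correlated random walk of \cite{DBL} is the intended example.

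\subsection{Sensing}
The controller observes only the \emph{log}, which records the values $W(X_i(t),X_j(t))$ for all pairs of agents. The function $W$ is unknown.

\begin{assumption}[Regularity]\label{as:hub}
There are finitely many Borel sets of positive measure, called \emph{hubs}, each consisting of points that are pairwise in contact. Each clique $\sigma$ with at most $k+2$ points is measurably assigned a hub $c(\sigma)$. Whenever $\sigma\subset\tau$, every point of $c(\tau)$ is in contact with every point of $\sigma$ and of $c(\sigma)$.
\end{assumption}

The hubs are a device for the proofs and are not known to the controller. The condition holds whenever $W$ is constant on products of cells of a finite partition of $M$ into sets of positive measure. In that case, take the cells as hubs and let $c(\sigma)$ be the first cell that meets $\sigma$. It also holds in the following geometric setting.

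\begin{assumption}[Geometric setting]\label{as:geo}
(i) The measure $\mu$ has full support, and there are $0<a\le b$ with
\[
d(x,y)\le a\ \Rightarrow\ W(x,y)=1\ \Rightarrow\ d(x,y)\le b .
\]
(ii) Each finite set $\tau$ of diameter at most $b$ is measurably assigned a \emph{center} $z(\tau)\in M$. For some $\kappa<a/b$, this center lies within $\kappa\diam\tau$ of every point of $\tau$ and of $z(\sigma)$ for every $\sigma\subset\tau$.
\end{assumption}

Between the radii $a$ and $b$ the sensing footprint is arbitrary. Two classes of spaces have centers.

\emph{Polygonal regions.} A polygonal planar region with its path metric is locally CAT(0) \cite{BH}. In any compact locally CAT(0) geodesic space and for small $b$, let $z(\tau)$ be the circumcenter. The circumradius is at most $\diam\tau/\sqrt2$ \cite{LS}, and $z(\sigma)$ lies in the closed convex hull of $\sigma$. So $\kappa=1/\sqrt2$ works.

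\emph{Smooth domains.} Let $M\subset\R^d$ have reach at least $r_0>b$, and use the Euclidean metric. Let $o$ and $R\le\diam\tau/\sqrt2$ be the Euclidean circumcenter and circumradius of $\tau$. Let $z(\tau)$ be the point of $M$ nearest to $o$, and put $e=|o-z|\le R$. By \cite[Thm.~4.8]{Federer},
\[
\langle o-z,x-z\rangle\le e\,|x-z|^2/(2r_0)\qquad(x\in M).
\]
The point $o$ is a convex combination of points $x\in\tau$ with $|x-o|=R$. Averaging over them gives $e^2\le e(R^2+e^2)/(2r_0)$, so $e\le R^2/r_0$. Hence $\kappa=1/\sqrt2+b/r_0$ works.

In both classes, any fixed ratio $b/a<\sqrt2$ is allowed once $b$ is small.

\begin{lemma}\label{le:geo}
Assumption~\ref{as:geo} implies Assumption~\ref{as:hub} for every $k$, and $\beta_k(K)=\beta_k(M)$.
\end{lemma}
\begin{IEEEproof}
Put $\eta=(a-\kappa b)/4$. Partition $M$ into finitely many Borel pieces of diameter at most $\eta$. To each piece attach, as its hub, the ball of radius $\eta$ around one of its points. Let $\pi(x)$ be the hub of the piece containing $x$. All points of $\pi(x)$ are within $2\eta$ of $x$, so $c(\sigma)=\pi(z(\sigma))$ satisfies Assumption~\ref{as:hub}.

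Now apply (\ref{eq:sub}) with the centers themselves, and call the resulting maps $\rho_z$ and $\Theta_z$. For $s\le b$, the map $\rho_z$ sends $\VR(M,s)$ into $\VR(M,\kappa s)$, and it sends $K$ into $\VR(M,a)$. The homotopy $\Theta_z$ preserves $K$ and each $\VR(M,s)$. Hence the inclusions $\VR(M,a)\subset K$ and $\VR(M,\kappa s)\subset\VR(M,s)$ are chain homotopy equivalences. Let $s\to0$.
\end{IEEEproof}

\subsection{Objective}
A \emph{strategy} issues commands on the basis of the log and of private randomness. It \emph{learns} an integer if its successive guesses are almost surely equal to that integer from some time on. We seek the least $n$ for which one strategy learns $\beta_k(K)$ in all environments that satisfy Assumptions~\ref{as:mix} and~\ref{as:hub}.

\section{Methodology}\label{s:meth}

We will show that $\beta_k(K)=\dim\ker L$. In a finite complex, this dimension is the limit of $\tr T^m$, where $T=1-L/\Lambda$ and $\Lambda$ is large. By (\ref{eq:L}), that trace is a signed sum over closed walks of a $k$-simplex that changes one vertex at a time.

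A swarm can perform such a walk. A group of $k+1$ agents holds the current simplex, and one more agent proposes the next vertex. Another $k+1$ agents, the \emph{anchors}, remain at the initial simplex so that the walk can be closed. This accounts for $2k+3$ agents.

The difficulty is that some walks never replace one of their vertices. Their contribution is infinite when $\mu$ has no atoms. We remove these walks by inclusion--exclusion, much as disconnected terms are removed in many-body scattering \cite{Weinberg}. The key estimate, Lemma~\ref{le:frozen}, shows that the removed part tends to zero in operator norm. What remains is Hilbert--Schmidt and can be measured.

\section{Betti Number Estimation and Analysis}\label{s:est}

\subsection{The Estimator}
Fix $\Lambda\ge(k+2)\Delta$. For $I\subset\{0,\dots,k\}$ define
\[
L_I=D+\sum_{i\notin I}A_i,\qquad T_I=1-L_I/\Lambda ,
\]
so that the vertices indexed by $I$ are frozen. Put
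\begin{equation}\label{eq:R}
R_m=\sum_{I}(-1)^{|I|}\,T_I^{\,m}.
\end{equation}
This operator is self-adjoint, commutes with permutations of the variables, and preserves $\C^k$. Norms and traces of $R_m$ refer to its restriction to $\C^k$.

Expand each $T_I^m$ into words of length $m$ in the letters $1-D/\Lambda$ and $-A_i/\Lambda$. The alternating sum (\ref{eq:R}) retains exactly the \emph{complete} words, those in which every $A_i$ occurs.

\begin{lemma}\label{le:exp}
We have $\|R_m\|_{\HS}\le2^m\Delta^{-k-1}$. For $q\ge2$,
\begin{equation}\label{eq:trace}
\tr R_m^q=\frac1{(k+1)!}\sum_{\alpha,\omega}\sgn(\alpha)\,E_{\alpha,\omega},
\end{equation}
where $\alpha$ runs over the permutations of $\{0,\dots,k\}$ and $\omega$ over the concatenations of $q$ complete words of length $m$. If moves produce exact samples from $\mu$, then $E_{\alpha,\omega}$ is the mean score of an experiment with $2k+3$ agents and at most $k+1+mq$ moves.
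\end{lemma}
\begin{IEEEproof}
A complete word $\omega$ is an integral operator. Its kernel $G_\omega(x,x')$ is obtained by starting from $u=x$ and reading the word from left to right.
\begin{itemize}
\item The letter $1-D/\Lambda$ contributes the factor $1-w(y,u)/\Lambda$, with a new point $y$. It leaves $u$ unchanged.
\item The letter $-A_i/\Lambda$ contributes the factor $-a_i(u,y)/\Lambda$ and replaces $u_i$ by $y$. Here $y=x_i'$ if this is the last occurrence of $A_i$ in $\omega$. Otherwise $y$ is a new point.
\end{itemize}
The kernel is the integral of the product of these factors over all new points.

Letters of the first kind integrate to numbers in $[0,1]$. Suppose that $\omega$ has $l$ letters of the second kind. They introduce $l-k-1$ new points, each of which must be in contact with an earlier point. Integrating over them in reverse order gives $|G_\omega|\le\Lambda^{-l}\Delta^{l-k-1}$. Summing over words bounds the kernel of $R_m$ by
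\[
\big(1+(k+1)\Delta/\Lambda\big)^m\Delta^{-k-1}\le2^m\Delta^{-k-1}.
\]

This kernel vanishes unless $w(x)=w(x')=1$. Hence $\tr R_m^q$ is the trace on $L^2(M^{k+1})$ of $R_m^q$ composed with the projection onto alternating functions. The trace of a product of two Hilbert--Schmidt operators is the integral of the product of their kernels. This gives (\ref{eq:trace}) with $E_{\alpha,\omega}=\int G_\omega(x,\alpha x)\,d\mu^{k+1}(x)$.

For the experiment, move $k+1$ anchors to produce $x$, and keep them stopped. Then read $\omega$ as above with $x'=\alpha x$, producing each new point by moving a free agent. At most $k+1$ agents other than the anchors hold entries of $u$, so a free agent is always available. Each factor depends only on contacts among stopped agents and can be read from the log. The score is the product of the factors.
\end{IEEEproof}

\subsection{Convergence Analysis}
Throughout this subsection Assumption~\ref{as:hub} holds, and $\mu_0>0$ is a lower bound for the measures of the hubs.

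Add the hubs to $K$ as new vertices. A hub is adjacent to a point, or to another hub, if all the points concerned are in contact. Let $K^+$ be the resulting clique complex, and let $K_0$ be its finite subcomplex spanned by the hubs.

Extend $f\in\C^j$ to a cochain $f^+$ on $K^+$ by averaging each hub entry independently over that hub with respect to $\mu$. Then $(\delta f)^+=\delta(f^+)$. Let $Pf$ be the restriction of $f^+$ to $K_0$.

\begin{lemma}\label{le:hodge}
Let $\gamma_0=c_k\Delta(\mu_0/\Delta)^{k+1}$, where $c_k>0$ is a suitable constant depending only on $k$.
\begin{enumerate}
\item If $f\in\C^k$ and $Pf=0$, then $\langle Lf,f\rangle\ge\gamma_0\|f\|^2$.
\item The spectral subspace of $L$ for $[0,\gamma_0)$ has dimension at most the number of $k$-simplices of $K_0$.
\item $\dim\ker L=\beta_k(K)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Apply (\ref{eq:sub}) with the hubs $c(\sigma)$. For a cochain $g$ on $K_0$ put $Sg(\sigma)=g(\rho\sigma)$, and for $f\in\C^{j+1}$ with $j\le k$ put $hf(\sigma)=f^+(\Theta\sigma)$. Then $S$ commutes with $\delta$, and
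\begin{equation}\label{eq:homot}
f-SPf=\delta hf+h\delta f\qquad(f\in\C^j,\ j\le k).
\end{equation}

We first bound $h$. The value $hf(x)$ is a signed sum of at most $(j+2)!$ terms $f^+(x_J,H_1,\dots,H_l)$, where $x_J$ is a nonempty subtuple of $x$ and $|J|+l=j+2$. By the Cauchy--Schwarz inequality, the square of such a term is at most
\[
\mu_0^{-l}\int f(x_J,y)^2\,d\mu^l(y).
\]
The other $l-1$ entries of $x$ are in contact with $x_J$, so integrating over them costs a factor of at most $\Delta^{l-1}$. Since $l\le k+1$ and $\mu_0\le\Delta$, we obtain $\|h\|^2\le1/(2\gamma_0)$ for a suitable $c_k$.

If $Pf=0$, then (\ref{eq:homot}) gives
\[
\|f\|^2\le\|h\|\,\|f\|\,(\|\delta^*f\|+\|\delta f\|).
\]
This proves the first claim. The second follows because $P$ is then injective on the spectral subspace.

In particular, $L$ is invertible on $(\ker L)^\perp$, so the Hodge decomposition gives $\ker L\cong H^k(\C)$. By (\ref{eq:homot}), $SP$ is the identity on $H^k(\C)$. Therefore $\dim H^k(\C)$ is the rank of $PS$ on $H^k(K_0)$.

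Now choose a point $v_H$ in each hub $H$. Extend simplicial cochains of $K$ to $K^+$ by evaluating at these points, and let $P_v$ be the resulting restriction to $K_0$. The identity (\ref{eq:homot}) holds again, so $\beta_k(K)$ is the rank of $P_vS$ on $H^k(K_0)$. Any two choices of $v$ give contiguous simplicial maps $K_0\to K$, so this endomorphism of $H^k(K_0)$ does not depend on $v$. Its average over independent $\mu$-random choices of the $v_H$ is $PS$. The two ranks are therefore equal.
\end{IEEEproof}

The next lemma says that freezing a vertex creates a spectral gap.

\begin{lemma}\label{le:frozen}
For nonempty $I$ and $f\in\C^k$,
\[
\|T_I^mf\|\le(1-\gamma_0/\Lambda)^m\|f\|,
\]
where the norms are those of $L^2(M^{k+1})$.
\end{lemma}
\begin{IEEEproof}
Let $\C_I$ be the space of square-integrable functions that vanish where $w=0$ and are alternating in the variables outside $I$. It contains $\C^k$ and is preserved by $L_I$. Since $\|L_I\|\le\Lambda$, it suffices to prove that $L_I\ge\gamma_0$ on $\C_I$.

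Enlarge the environment to $\tilde M=M\times[0,1]$, with the product measure and with contact determined by the first coordinate. The hubs $H\times[0,1]$ satisfy Assumption~\ref{as:hub} with the same $\mu_0$ and $\Delta$. Choose orthonormal functions $\phi_i\in L^2[0,1]$, $i\in I$, with mean zero. For $g\in\C_I$, let $\mathcal{J}g$ be the alternation of
\[
\tilde g\big((x_0,t_0),\dots,(x_k,t_k)\big)=g(x)\prod_{i\in I}\phi_i(t_i).
\]
Two signed permuted copies of $\tilde g$ are equal if they place each $\phi_i$ in the same variable, and they are orthogonal otherwise. Hence $\mathcal{J}$ is a positive multiple of an isometry from $\C_I$ into $\tilde\C^k$.

For $i\in I$, the operator $\tilde A_i$ integrates $\phi_i$ against a constant, so $\tilde A_i\tilde g=0$. The operators $\tilde D$ and $\tilde A_i$ with $i\notin I$ act on the factor $g$ alone. The sum $\tilde D+\sum_i\tilde A_i$ commutes with permutations. Therefore
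\[
\tilde L\,\mathcal{J}g=\mathcal{J}L_Ig .
\]
Finally, $\tilde P\mathcal{J}g=0$, because $I$ is nonempty and each $\phi_i$ has mean zero. The first part of Lemma~\ref{le:hodge}, applied to $\tilde M$, gives $\langle L_Ig,g\rangle\ge\gamma_0\|g\|^2$.
\end{IEEEproof}

We also need an elementary perturbation bound. Let $R$ be self-adjoint and Hilbert--Schmidt. Let $0\le F\le1$ have rank at most $n_0$, and suppose that $\|R-F\|\le\varepsilon$. By the min--max principle, the eigenvalues of $R$ can be matched with the nonzero eigenvalues of $F$ up to error $\varepsilon$, with all unmatched ones of modulus at most $\varepsilon$. So for $q\ge2$,
\begin{equation}\label{eq:pert}
|\tr R^q-\tr F^q|\le n_0q\varepsilon(1+\varepsilon)^{q-1}+\varepsilon^{q-2}\|R\|_{\HS}^2 .
\end{equation}

\begin{theorem}[Sufficiency]\label{th:main}
For every $k\ge0$ there is one strategy for $2k+3$ agents that learns $\beta_k(K)$ in every environment satisfying Assumptions~\ref{as:mix} and~\ref{as:hub}. Under Assumptions~\ref{as:mix} and~\ref{as:geo} it learns $\beta_k(M)$. Moreover, with $\Lambda=k+2$,
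\begin{equation}\label{eq:limit}
\beta_k(K)=\lim_{m\to\infty}\tr R_m^{\,m}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $\Delta=1$, and let $\Pi$ be the projection onto $\ker L$. By Lemma~\ref{le:hodge}, $\Pi$ has rank $\beta_k(K)$ and $T_\emptyset^m\to\Pi$ geometrically in norm. Together with Lemma~\ref{le:frozen}, this gives
\[
\|R_m-\Pi\|\le2^{k+1}\theta^m
\]
for some $\theta<1$. Apply (\ref{eq:pert}) with $F=\Pi$, $q=m$ and $\|R_m\|_{\HS}\le2^m$. Both error terms tend to zero, which proves (\ref{eq:limit}).

In stage $m\ge2$, repeat each experiment of Lemma~\ref{le:exp} with $q=m$ exactly $2^m(k+2)^{m^2}$ times. Substitute the average scores into (\ref{eq:trace}) and round to the nearest integer. All scores lie in $[-1,1]$, and there are at most $(k+2)^{m^2}$ words. With exact samples, the estimate before rounding is thus unbiased and has variance at most $2^{-m}$.

If the stage has $n_m$ moves, give each of them duration $2^mn_m$. By Assumption~\ref{as:mix}, the whole stage then differs from exact sampling by at most $C_02^{-m}$ in total variation. The estimate is therefore within $1/4$ of $\tr R_m^m$ except with probability $(16+C_0)2^{-m}$. The Borel--Cantelli lemma completes the proof, and Lemma~\ref{le:geo} gives the statement about $M$.
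\end{IEEEproof}

The strategy uses no information about the environment, and its schedule of commands is fixed in advance. Commands are in fact dispensable if the agents pause on their own and report their status, as the insects in \cite{DBL} do. Suppose that the statuses are independent irreducible two-state Markov chains, and that Assumption~\ref{as:mix} holds conditionally on them. Then the schedule of each stage, with moves at least as long as required, eventually occurs by chance. The same proof applies to those stretches of the log.

\section{Topological Inference}\label{s:inf}

\subsection{Persistence}
The topological output of \cite{DBL} is a persistence diagram of the geodesic metric. Two further agents give access to it without any regularity condition.

\begin{theorem}[Persistence]\label{th:pers}
Let $M$ be a compact geodesic space satisfying Assumptions~\ref{as:mix} and~\ref{as:geo}(i). For all positive integers $\ell,\ell'$ with $(\ell+2)b<\ell'a$, the infinite log of one fixed strategy for $2k+5$ agents almost surely determines an integer $\varrho(\ell,\ell')$ such that
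\begin{align*}
\beta_k^{s,t}(M)&\le\varrho(\ell,\ell')&&\text{if }0<s<\ell a\text{ and }t>\ell'b,\\
\beta_k^{s,t}(M)&\ge\varrho(\ell,\ell')&&\text{if }\ell b<s\le t<\ell'a .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Put $t_1=W$ and $t_{\ell+1}(x,y)=\int t_\ell(x,u)W(u,y)\,d\mu(u)$. Let $W_\ell$ be the indicator of $\{t_\ell>0\}$. Since $M$ is geodesic and $\mu$ has full support,
\[
d(x,y)<\ell a\ \Rightarrow\ W_\ell(x,y)=1\ \Rightarrow\ d(x,y)\le\ell b .
\]
Let $K_\ell$, $\C_\ell$, $w_\ell$, $L_\ell$ and $\Pi_\ell$ be the objects defined earlier, for the relation $W_\ell$. Define $Q:\C^k_{\ell'}\to\C^k_\ell$ by
\[
Qf(x)=w_\ell(x)\int f(y)\prod_{i}\frac{W(x_i,y_i)}{\mu(N(x_i))}\,d\mu^{k+1}(y).
\]
The denominators are bounded below by compactness, so $Q$ is Hilbert--Schmidt. The same formula in all degrees defines a cochain map, because $(\ell+2)b<\ell'a$. Put $Z=\Pi_\ell Q\Pi_{\ell'}$ and $\varrho=\rank Z$. This is the rank of the map induced by $Q$ on the spaces $\ker\delta/\overline{\operatorname{im}\delta}$.

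\emph{The inequalities.} Let $X$ be a maximal $\eta$-separated subset of $M$, with $\eta$ small. Its Voronoi cells have positive measure. We pass from $M$ to $X$ by taking the center of the cell, and from $X$ to $M$ by sampling the cell from $\mu$. Each passage displaces a point by at most $\eta$. The operator $Q$ comes from a random displacement of at most $b$.

Applied independently to the vertices, such a displacement induces a bounded cochain map, provided it sends simplices to simplices. Two such maps are homotopic if the union of the two displaced copies of a simplex is always a simplex. The homotopy is the alternation of the averaged prism operator
\[
\textstyle\sum_i(-1)^i\,\mathbb{E}f(y_0,\dots,y_i,y_i',\dots,y'_{j-1}),
\]
which is bounded because the transition densities are bounded.

If $\ell b<s\le t<\ell'a$ and $\eta$ is small, then $Q$ is homotopic to the map induced by
\[
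K_\ell\to\VR(X,s)\subset\VR(X,t+2\eta)\to K_{\ell'} .
\]
The middle inclusion factors through $\VR(M,s)\subset\VR(M,t)$. So $\varrho\le\beta_k^{s,t}(M)$, and $\varrho$ is finite because $X$ is finite.

If $s<\ell a$, $t>\ell'b$ and $\eta$ is small, then the composite
\[
\VR(X,s+2\eta)\to K_\ell\to K_{\ell'}\to\VR(X,t)
\]
induces a map homotopic to that of the inclusion. Up to contiguity, $\VR(M,s)\subset\VR(M,t)$ factors through this inclusion. So $\beta_k^{s,t}(M)\le\varrho$.

\emph{Measurement.} Put
\[
Z_m=\Big(1-\frac{L_\ell}{k+2}\Big)^mQ\,\Big(1-\frac{L_{\ell'}}{k+2}\Big)^m .
\]
The outer factors converge strongly to $\Pi_\ell$ and $\Pi_{\ell'}$, so $Z_m\to Z$ in Hilbert--Schmidt norm. Hence $\tr(Z_m^*Z_m)^q\to\tr(Z^*Z)^q$ for all $q\ge1$. These moments determine the rank of $Z$.

The operators $Q$ and $Q^*$ replace all $k+1$ vertices, one at a time. Each trace therefore expands into experiments as in Lemma~\ref{le:exp}. Their scores now involve $W_\ell(u,v)$, $W_{\ell'}(u,v)$ and $1/\mu(N(u))$ for points $u,v$ held by the $2k+3$ agents. These quantities are bounded pointwise limits of polynomials in $t_\ell(u,v)$, $t_{\ell'}(u,v)$ and $\mu(N(u))$. Indeed,
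\[
W_\ell=\lim_i\big(1-(1-t_\ell)^i\big),\qquad \frac1{\mu(N)}=\sum_{i\ge0}\big(1-\mu(N)\big)^i .
\]
Each factor in such a polynomial can be sampled without bias by two extra agents that move alternately to form a path. All the traces are thus limits of linear combinations of the mean scores of countably many experiments. Repeat each experiment infinitely often, with durations growing fast enough that the errors in Assumption~\ref{as:mix} are summable. The law of large numbers then gives all these means almost surely.
\end{IEEEproof}

Consider exact sensing, $a=b=r$, and suppose that no coordinate of the persistence diagram is a positive multiple of $r$. The diagram is locally finite away from the diagonal \cite{CdSO}, so $\varrho(\ell,\ell')=\beta_k^{\ell r,\ell'r}(M)$ for $\ell'\ge\ell+3$. Taking differences gives the number of points of the diagram in each square of the $r$-grid, outside a strip of width $O(r)$ along the diagonal.

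\subsection{Counting Obstacles in Polynomial Time}
The strategy of Theorem~\ref{th:main} is slow, because it has to separate the kernel of $L$ from small positive eigenvalues. In the plane these eigenvalues cancel between degrees, as in the McKean--Singer formula \cite{MS}.

\begin{theorem}[Running time]\label{th:poly}
Let $M\subset\R^2$ be connected, carry the Euclidean metric, and satisfy Assumptions~\ref{as:mix} and~\ref{as:geo}. Put $\eta=(a-\kappa b)/4$, and suppose that
\[
\mu(B(x,\eta))\ge\mu_0,\qquad\mu(B(x,b))\le\Delta\le1\qquad(x\in M).
\]
If $C_0$, $\kappa$, $a/b$, $\mu_0$ and $\Delta$ are known, then seven agents output $\beta_1(M)$ with probability at least $9/10$ in time at most $(1+C_0)(2/\mu_0)^C$. The exponent $C$ depends only on $\kappa$, $a/b$ and $\Delta/\mu_0$.
\end{theorem}

At a fixed sensing scale, and with $\mu$ comparable to normalized area, $1/\mu_0$ is of the order of the area of $M$.

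\begin{IEEEproof}
All constants below depend only on $\kappa$, $a/b$ and $\Delta/\mu_0$. In Lemma~\ref{le:geo}, cut $M$ along a brick-wall pattern of half-open squares of diameter $\eta$. The hubs then have bounded overlap, so there are at most $C/\mu_0$ of them. A set of diameter at most $\eta/4$ meets at most three bricks.

\emph{A second homotopy.} The map $\pi:\VR(M,\kappa b)\to K_0$ is simplicial, and $\rho=\pi\rho_z$. Choose a constant $l\ge1$ with $\kappa^lb\le\eta/4$, and put
\[
\rho'=\pi\rho_z^{\,l},\qquad\Theta'=\Theta+\sum_{i=1}^{l-1}\pi\Theta_z\rho_z^{\,i}.
\]
These maps satisfy (\ref{eq:sub}), and $\rho'$ vanishes on $3$-simplices. Let $S'$ and $h'$ be the corresponding maps on cochains.

For $f\in\C^3$, the additional terms in $h'f(x)$ are boundedly many averages of $f$ over four hubs within distance $Cb$ of $x_0$. The square of each is at most $\mu_0^{-4}\int_{|y_0-x_0|\le Cb}f(y)^2\,d\mu^4(y)$. For fixed $y_0$, the cliques $x\in M^3$ with $|x_0-y_0|\le Cb$ have measure at most $C\Delta^3$. Hence $\|h'\|^2\le C/\Delta$ on $\C^3$.

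\emph{Cancellation.} Take $\Lambda=4\Delta$ in degrees $0$, $1$ and $2$. Choose a known constant $c\in(0,1)$ such that $\gamma_1=c\Delta$ is at most $\|h'\|^{-2}$ and at most $\gamma_0$ in all three degrees. For $0<\lambda<\gamma_1$, let $V_j$ be the $\lambda$-eigenspace of $L$ on $\C^j$. We claim that $\delta V_2=0$.

For $f\in V_2$, put $g=\delta^*\delta f/\lambda$. Then $\delta g=\delta f$, $g\perp\ker\delta$ and $\|\delta g\|^2=\lambda\|g\|^2$. Apply $\delta$ to (\ref{eq:homot}) for $S'$ and $h'$. Since $S'$ vanishes in degree $3$, we get $\delta g=\delta h'\delta g$. Therefore
\[
\|g\|\le\|h'\delta g\|\le\|h'\|\sqrt\lambda\,\|g\|,
\]
which forces $g=0$ and proves the claim.

The complex $0\to V_0\to V_1\to V_2\to0$ is contracted by $\delta^*/\lambda$, so its alternating sum of dimensions is zero. Let $F_j$ be $T_\emptyset^m$ on the spectral subspace of $\C^j$ for $[0,\gamma_1)$, and zero on its complement. Since $\beta_0(M)=1$ and $\beta_2(M)=0$,
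\[
\tr F_0^q-\tr F_1^q+\tr F_2^q=1-\beta_1(M).
\]

Put $\theta=1-c/4$. In each degree $j\le2$, Lemmas~\ref{le:exp}--\ref{le:frozen} give $\|R_m-F_j\|\le8\theta^m$, $\rank F_j\le C\mu_0^{-3}$ and $\|R_m\|_{\HS}\le2^m\mu_0^{-3}$. Fix a constant $q$ with $4\theta^{q-2}\le1/2$. By (\ref{eq:pert}), taking $m=\lceil C\log(2/\mu_0)\rceil$ ensures that $|\tr R_m^q-\tr F_j^q|<1/20$.

\emph{Sampling.} It remains to estimate the three traces to within $1/20$ each. By Lemma~\ref{le:exp}, seven agents suffice. To reduce the variance, we modify each step that draws a new point.
\begin{itemize}
\item For $1-D/\Lambda$, replace $w(y,u)$ by its average over $\lceil1/\Delta\rceil$ moves.
\item For $-A_i/\Lambda$, the factor vanishes unless $y$ lies in $N(u_{i'})$, where $i'\ne i$ is fixed ($i'=0$ in degree $0$). Estimate $\mu(N(u_{i'}))$ from $\lceil1/\Delta\rceil$ moves. Then move the free agent until it lands in this set, and multiply the factor by the estimate.
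\end{itemize}
The score remains unbiased. Each modified factor has conditional second moment at most $2$. The at most three unmodified factors are bounded by $1/\mu_0$. So the score has second moment at most $2^{mq}\mu_0^{-6}$. Each step takes $O(1/\mu_0)$ moves on average, and there are at most $6\cdot4^{mq}$ experiments in each degree.

Since $mq=O(\log(2/\mu_0))$, the inequalities of Chebyshev and Markov show that some $n_1\le(2/\mu_0)^C$ exact moves give the required accuracy with probability $0.95$. Moves of duration $100(1+C_0)n_1$ change this probability by at most $0.01$. Rounding the alternating sum gives $1-\beta_1(M)$.
\end{IEEEproof}

\section{Lower Bounds on the Swarm Size}\label{s:low}

\subsection{Indistinguishable Environments}
We attach an environment to every finite graph $G$. Add a root $o$ and, for each vertex $x$, a path $o,\hat x,x$, called a \emph{leg}. Let $M_G$ be the geometric realization of the clique complex of the enlarged graph. Assign each point of $M_G$ to a vertex at which its barycentric coordinate is largest. Break ties in favor of $o$ first and the vertices $\hat x$ next. Two points are in contact if their vertices are equal or adjacent. Sufficiently close points are then always in contact, and the contact complex is homotopy equivalent to $M_G$.

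The agents start at $o$ and perform independent Walsh Brownian motions on the legs \cite{BPY}. That is, the distance from $o$ is a Brownian motion reflected at $0$ and $2$, and each excursion from $o$ chooses its leg uniformly. The paths are continuous, and $\mu$ is normalized length on the legs. Assumption~\ref{as:mix} holds. So does Assumption~\ref{as:hub}, since there are finitely many cells and each has positive measure.

Write $\beta_k(G)$ for the Betti numbers of the clique complex of $G$. The space $M_G$ is that complex with a cone attached to its vertex set. Over any field, therefore,
\begin{equation}\label{eq:cone}
\begin{aligned}
\beta_1(M_G)&=\beta_1(G)+|V(G)|-\beta_0(G),\\
\beta_k(M_G)&=\beta_k(G)\qquad(k\ge2).
\end{aligned}
\end{equation}

Let $\Gamma$ be a finite simple graph. Suppose that the vertices of two graphs $G,G'$ carry labels from $V(\Gamma)\cup E(\Gamma)\cup\{*\}$. For $v\in V(\Gamma)$, let $G\setminus v$ be the subgraph induced by the vertices not labeled $v$.

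\begin{lemma}\label{le:couple}
Let $\Gamma$ have minimum degree at least $n$. Suppose that for each $v\in V(\Gamma)$ there is a nonempty set $\Phi_v$ of label-preserving isomorphisms $G\setminus v\to G'\setminus v$. Suppose further that for each $\varphi\in\Phi_v$ and each edge $e=vv'$, some $\varphi'\in\Phi_{v'}$ agrees with $\varphi$ on all vertices not labeled $v$, $v'$ or $e$. Then $|V(G)|=|V(G')|$, and under every strategy for $n$ agents the log has the same law in $M_G$ and in $M_{G'}$.
\end{lemma}
\begin{IEEEproof}
Couple the two swarms so that they use the same private randomness and the same distances from the root. Call an agent \emph{engaged} from the time its distance reaches $1/4$ until it next returns to $o$. The leg of an agent affects the log only while the agent is engaged. We may therefore draw the leg when the engagement begins. Only finitely many engagements begin in any bounded time interval.

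We maintain a vertex $v$ and a map $\varphi\in\Phi_v$ with two properties. No engaged agent in $M_G$ is on a leg labeled $v$. The legs of the engaged agents in $M_{G'}$ are the $\varphi$-images of those in $M_G$. As long as this holds, the two logs agree, and hence so do the commands.

When an engagement begins, at most $n-1$ other agents are engaged. So there is an edge $e=vv'$ such that none of their legs is labeled $e$ or $v'$. Take the corresponding $\varphi'$, and draw the new leg $x$ uniformly from $V(G)$. If $x$ is not labeled $v$, use $\varphi(x)$ in $M_{G'}$. Otherwise use $\varphi'(x)$ and replace $(v,\varphi)$ by $(v',\varphi')$. Both properties are preserved. This rule is a bijection $V(G)\to V(G')$, so the new leg in $M_{G'}$ is also uniform given the past.
\end{IEEEproof}

\subsection{Real Coefficients}

\begin{theorem}[Necessity]\label{th:lower}
For every $k\ge0$ there are two environments satisfying Assumptions~\ref{as:mix} and~\ref{as:hub}, with different values of $\beta_k(K)$, in which every strategy for $2k+2$ agents produces logs with the same law. For $k\ge1$ they can be taken to be connected polyhedra with continuous motion and with $K\simeq M$.
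\end{theorem}
\begin{IEEEproof}
For $k=0$, take the vertex sets of a hexagon and of two disjoint triangles, with contact given by equality or adjacency. Start both agents at one vertex, and let a running agent jump to a uniform vertex at the rings of a Poisson clock. In both environments, the agents are in contact after each jump with probability $1/2$, independently of the past.

Now let $k\ge1$ and $q=k+1$. Let $\Gamma$ be the graph on $\mathbb{Z}/4q$ in which vertices at cyclic distance at most $q$ are adjacent. It is $2q$-regular. Its cliques are the nonempty subsets of $q+1$ consecutive vertices, and deleting a clique leaves it connected. Write $E(\sigma)$ for the set of edges that meet $\sigma$.

For $t\in\F_2^{V(\Gamma)}$, define a graph $G_t$ as follows. Its vertices labeled $v$ are the pairs $(v,s)$ with $s\in\F_2^{E(v)}$ and $\sum_es_e=t_v$. Two vertices $(v,s)$ and $(v',s')$ are adjacent if $vv'$ is an edge of $\Gamma$ on which $s$ and $s'$ agree. For $\xi\in\F_2^{E(\Gamma)}$, adding $\xi$ to every $s$ is an isomorphism $G_t\to G_{t+\partial\xi}$.

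Take $G=G_0$ and $G'=G_{t}$ with $t=1_{v_0}$ for some vertex $v_0$. Let $\Phi_v$ consist of the translations by those $\xi$ with $\partial\xi=t+1_v$. This set is nonempty because $\Gamma$ is connected. Replacing $\xi$ by $\xi+1_e$ verifies the hypothesis of Lemma~\ref{le:couple} with $n=2k+2$. By (\ref{eq:cone}), it remains to show that $\beta_k(G)\ne\beta_k(G')$ and $\beta_0(G)=\beta_0(G')$.

\emph{Decomposition.} The cliques of $G_t$ over a clique $\sigma$ of $\Gamma$ correspond to those $s\in\F_2^{E(\sigma)}$ that satisfy the parity condition at each $v\in\sigma$. They form a nonempty affine space. Real functions on this space are spanned by the characters
\[
\chi_Y(s)=(-1)^{\sum_{e\in Y}s_e},\qquad Y\subset E(\sigma).
\]
If $Y+Y'$ is the cut of a set $B\subset\sigma$, then $\chi_Y=(-1)^{t(B)}\chi_{Y'}$, where $t(B)=\sum_{v\in B}t_v$. Otherwise the two characters are orthogonal. Since $\Gamma-\sigma$ is connected, every cut contained in $E(\sigma)$ is the cut of a subset of $\sigma$.

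Say that $\sigma$ \emph{carries} a class $\psi\in\F_2^{E(\Gamma)}/\text{cuts}$ if $\psi$ has a representative in $E(\sigma)$. We have found a basis of cochains with one element for each clique $\sigma$ and each class that it carries. The coboundary sends $\chi_Y$ over $\sigma$ to $\pm\chi_Y$ over the cliques with one more vertex. The cochain complex therefore splits as $\bigoplus_\psi C_t(\psi)$.

Translations multiply characters by signs. So, up to isomorphism, $C_t(\psi)$ depends only on $\sum_vt_v$. It also depends only on the values of $t$ on the cliques that carry $\psi$.

\emph{Classes that do not detect $t$.} The summand $C_t(0)$ is the cochain complex of the clique complex of $\Gamma$, for every $t$. Next suppose that $\psi$ is odd on some triangle of $\Gamma$. Every carrier of $\psi$ meets this triangle, so all carriers lie among $3q+1<4q$ consecutive vertices. Moving the support of $t$ to another vertex shows that $C_t(\psi)\cong C_0(\psi)$.

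\emph{The remaining class.} The cycle space of $\Gamma$ is spanned by the triangles and the cycle $0,1,\dots,4q-1$. So at most one nonzero class is even on all triangles. Let $Y_i$ be the set of edges whose shorter arc covers the gap between $i$ and $i+1$. It represents such a class $\psi_0$, and $Y_{i-1}+Y_i=E(i)$.

Suppose that a clique $\sigma$ does not contain $q$ consecutive vertices. Then the other vertices, in cyclic order, form a cycle that avoids $E(\sigma)$ and meets $Y_i$ once. So $\sigma$ does not carry $\psi_0$. The carriers of $\psi_0$ are thus the $k$-simplices $(i+1,\dots,i+q)$ and the $(k+1)$-simplices $(i,\dots,i+q)$. On both of these we use the basis element $\chi_{Y_i}$. In this basis $C_t(\psi_0)$ is the map $\R^{4q}\to\R^{4q}$, from degree $k$ to degree $k+1$, given by
\[
(y_i)_i\ \longmapsto\ \big(y_i+(-1)^{q+t_i}y_{i-1}\big)_i .
\]
As $4q$ is even, its kernel has dimension $1$ if $\sum_it_i=0$, and dimension $0$ otherwise. Hence $\beta_k(G)=\beta_k(G')+1$, and the lower Betti numbers agree.
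\end{IEEEproof}

Theorems~\ref{th:main} and~\ref{th:lower} together show that the least swarm size sought in Section~\ref{s:prob} is exactly $2k+3$.

\subsection{Finite Coefficients}

\begin{theorem}[Mod $p$ homology]\label{th:modp}
Let $p$ be prime and $k,n\ge1$. There are two connected polyhedral environments satisfying Assumptions~\ref{as:mix} and~\ref{as:hub}, with continuous motion and $K\simeq M$, whose $k$-th Betti numbers over $\F_p$ differ and in which every strategy for $n$ agents produces logs with the same law.
\end{theorem}
\begin{IEEEproof}
Let $\Gamma$ be the complete graph on $n+1$ vertices, oriented arbitrarily, with incidence signs $\epsilon_{ve}$. For $t\in\F_p^{V(\Gamma)}$, let $X_t$ be the following presentation complex. Its generators are $g$ and $g_{e,s}$, for $e\in E(\Gamma)$ and $s\in\F_p$. Its relators are of two kinds:
\begin{itemize}
\item $g_{e,s+1}^{-1}\,g_{e,s}\,g$ for all $e$ and $s$;
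\item $\prod_{e\ni v}g_{e,s_e}^{\epsilon_{ve}}$, in a fixed order, for each $v$ and each $s\in\F_p^{E(v)}$ with $\sum_e\epsilon_{ve}s_e=t_v$.
\end{itemize}
In $H_1(X_t;\F_p)$, the first kind gives $g_{e,s}=g_{e,0}+sg$. The second kind then reduces to $\sum_e\epsilon_{ve}g_{e,0}+t_vg=0$, one relation for each $v$. The only linear dependence among the rows of the incidence matrix is that they sum to zero. So these relations have rank $n$ if $\sum_vt_v=0$, and rank $n+1$ otherwise. Thus $X_0$ and $X_{t}$, with $t=1_{v_0}$, have different first Betti numbers over $\F_p$.

Subdivide both complexes barycentrically three times, which makes them clique complexes of connected graphs. Label each vertex according to the open cell containing it. Use $v$ for relators of the second kind, $e$ for the loops $g_{e,s}$ and the relators of the first kind, and $*$ otherwise. Shifting the indices $s$ by $\xi\in\F_p^{E(\Gamma)}$ is an isomorphism $X_0\to X_{\partial\xi}$. The shifts with $\partial\xi=t-1_v$ form a set $\Phi_v$ as in Lemma~\ref{le:couple}, with $\xi\pm1_e$ providing $\varphi'$. For $k>1$, suspend both complexes $k-1$ times and label the new vertices $*$. Lemma~\ref{le:couple} and (\ref{eq:cone}) complete the proof.
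\end{IEEEproof}

\section{Conclusion and Future Work}\label{s:conc}

For real homology, exploration time can replace all but a fixed number of agents. Under the mixing and regularity assumptions, that number is exactly $2k+3$ in degree $k$, and no landmarks, speeds or sensing radii need to be known. For homology over a finite field, no fixed number suffices.

Several questions remain open. The environments in Theorem~\ref{th:lower} are not planar domains with round sensing footprints, and fewer than five agents may suffice for that narrower class. We do not know whether the two additional agents in Theorem~\ref{th:pers} are necessary. The general strategy has no stopping rule and is inefficient. The exponent in Theorem~\ref{th:poly} is large, and we have not tested any of the estimators numerically. Reducing that exponent is the main step towards experiments with biobots.

\end{document}
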